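\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}

\title[Identification of separable effects]{A Short Proof of the Identification of Separable Effects with Competing Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stensrud, Young, Didelez, Robins and Hern\'an showed that separable effects can be identified from a two-arm trial with competing events and loss to follow-up. We give a short proof of their result under their conditions. Both types of event are recorded in a single event time. In each arm, treatment assignment and censoring multiply the tail of its counterfactual distribution by a constant. The constant cancels from every hazard, which gives the g-formula, and dividing by it gives both weighted representations. The proof uses only elementary probability and allows for empty risk sets.
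\end{abstract}

\maketitle

\section{Introduction}

A hazard is a ratio, so it is unchanged when its numerator and denominator shrink by the same factor. For example, consider the treated arm of a two-year cancer trial. Suppose that with complete follow-up 800 patients would begin the second year. During that year 200 would die of other causes, 100 of the remainder would die of cancer, and 500 would survive. Now let 10\% of the patients drop out at the start of the first year and 20\% of those still at risk drop out at the start of the second, regardless of prognosis. All three counts are multiplied by $0.9\times0.8$ and become 144, 72 and 360. The hazards of the two causes of death stay the same: $\frac{144}{576}=\frac{200}{800}$ and $\frac{72}{432}=\frac{100}{600}$.

This calculation contains most of what is needed to identify the separable effects of Stensrud et al.\ \cite{stensrud2022}. These effects, which build on Robins and Richardson \cite{robins2010} and Didelez \cite{didelez2019}, concern a treatment with one component acting on the event of interest and another acting on the competing event. The main result of \cite{stensrud2022} expresses the risk under any combination of the components as a g-formula \cite{robins1986}, using a trial in which the components were never separated. Formulas of this kind have been derived in three ways.

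The first way is to transform one conditional probability at a time. In \cite[Appendix C]{stensrud2022}, a counterfactual hazard is written as a ratio, a censoring indicator is added to both conditioning events, the ratio is reassembled, and consistency is applied. This cycle is repeated for each earlier interval, and then again for the other type of event. A further recursion gives a weighted representation \cite[Appendix D]{stensrud2022}. Sequential arguments are also used for total effects \cite{young2020} and for recurrent events \cite{janvin2024}.

A second way is to apply the general g-formula theorem to an expanded causal graph \cite{robins2010,robins2020}. This is brief, but it assumes a graphical model and leaves the sequential argument inside the theorem being quoted.

A third way, common in continuous time, is to begin from a different condition on censoring. One assumes a censoring time that is conditionally independent of the event times \cite{martinussen2023,deng2023}, or assumes outright that censoring leaves the intensities unchanged \cite{deng2026}. These conditions grant at the outset the step that takes most of the work in \cite{stensrud2022}.

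Here we keep the conditions of \cite{stensrud2022} and apply them to joint probabilities instead of hazards. Each interval then contributes a single multiplication. One identity, equation \eqref{eq:key} below, replaces the recursions for the two hazards and the recursion for the weights.

The ingredients have earlier sources. Identity \eqref{eq:key} is an instance of the factorization under coarsening at random \cite{heitjan1991,gill1997}, whose connection with sequential exchangeability is well known \cite{nabi2022,wen2025}. Overgaard and Hansen \cite{overgaard2021} study closely related conditions under which censoring preserves hazards. Listing pairs of time and event type in a single order is also a familiar device; see \cite{wald2026} for a recent use. Our last step, the substitution of hazards, is that of \cite{stensrud2022}. The contribution is the shorter derivation, which does not rely on any of the cited results.

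Section \ref{sec:data} sets out the data and Section \ref{sec:def} the estimands. Section \ref{sec:id} states the conditions and the identification result, and Section \ref{sec:disc} is a discussion. The complete proof is Appendix \ref{app:proof}. Appendices \ref{app:weights} and \ref{app:pos} are supplements on weighting and positivity.

\section{Observed data structure}
\label{sec:data}

Let $A\in\{0,1\}$ be the assigned treatment and $L$ the baseline covariates. For $k=0,\dots,K+1$, let $C_k$, $D_k$ and $Y_k$ indicate that loss to follow-up, the competing event and the event of interest have occurred by interval $k$. They are nondecreasing in $k$, equal zero at $k=0$, and are ordered $(C_k,D_k,Y_k)$ within an interval. If the competing event comes first, the event of interest never occurs. An overbar denotes the history through an interval, and an underbar the values from that interval onward.

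We place the competing event half a step before the event of interest. Set $T=k-\frac12$ if the first recorded event is a competing event in interval $k$, set $T=k$ if it is an event of interest in interval $k$, and set $T=\infty$ if neither is recorded. For an individual followed through the intervals concerned,
\begin{equation}
\label{eq:dict}
\begin{aligned}
D_k=Y_k=0 &\iff T\ge k+\tfrac12,\\
D_{k+1}=Y_k=0 &\iff T\ge k+1,\\
Y_{k+1}=1 &\iff T\in\{1,2,\dots,k+1\}.
\end{aligned}
\end{equation}
Throughout, $j,k,s$ are integers, $t,u$ range over $\{\frac12,1,\frac32,\dots,K+1\}$, and $v$ ranges over the same set together with $\infty$. Write
\[
O_k^a=\{A=a,\ \bar C_k=0\}
\]
for the event of being followed in arm $a$ through interval $k$. The observed hazards of both events form one sequence of functions of $L$,
\[
h_t^a=\Pr(T=t\mid T\ge t,\ O^a_{\lceil t\rceil},\ L).
\]

\section{Treatment decomposition and separable effects}
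\label{sec:def}

The treatment has binary components $A_Y$ and $A_D$, both equal to $A$ in the trial. Let $Y_k^{a_Y,a_D}$ and $D_k^{a_Y,a_D}$ be the outcomes when the components are set to $a_Y$ and $a_D$. Every intervention considered here also prevents loss to follow-up, and we omit the superscript $\bar c=0$ used for this in \cite{stensrud2022}. Setting both components to $a$ is assumed to be the same as setting $A$ to $a$:
\begin{equation}
\label{eq:decomp}
Y_k^{a,a}=Y_k^a,\qquad D_k^{a,a}=D_k^a .
\end{equation}
Define $T^{a_Y,a_D}$ and $T^a=T^{a,a}$ from these outcomes as in Section \ref{sec:data}, so that \eqref{eq:dict} holds under each intervention.

A separable direct effect compares the risks $\Pr(Y_{k+1}^{a_Y,a_D}=1)$ at the two values of $a_Y$, with $a_D$ fixed. A separable indirect effect compares them at the two values of $a_D$, with $a_Y$ fixed. It is therefore enough to identify these risks.

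\section{Identification of separable effects}
\label{sec:id}

\subsection{Identifiability conditions}
\label{sec:cond}

The following conditions are taken from \cite[Appendix C]{stensrud2022}. They are imposed for all treatment values, all $k\in\{0,\dots,K\}$ and almost all values of $L$.

First, treatment and censoring satisfy exchangeability:
\begin{align*}
\textbf{E1:}\quad & (\bar Y^a_{K+1},\bar D^a_{K+1})\indep A\mid L,\\
\textbf{E2:}\quad & (\underline Y^a_{k+1},\underline D^a_{k+1})\indep C_{k+1}\mid Y_k=D_k=\bar C_k=0,\ L,\ A.
\end{align*}

Second, consistency holds: $(\bar Y_{k+1},\bar D_{k+1})=(\bar Y^a_{k+1},\bar D^a_{k+1})$ on $O_{k+1}^a$.

Third, positivity holds: $\Pr(A=a\mid L)>0$ and
\[
c_k^a:=\Pr(C_{k+1}=0\mid Y_k=D_k=0,\ O_k^a,\ L)>0,
\]
where we set $c_k^a=1$ if the conditioning event has probability zero given $L$. A further positivity condition in \cite{stensrud2022} is not used in our proof; we return to it in Appendix \ref{app:pos}.

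Finally, the dismissible component conditions hold:
\begin{align*}
\boldsymbol{\Delta}\textbf{1:}\quad & \Pr(Y_{k+1}^{a_Y,a_D}=1\mid Y_k^{a_Y,a_D}=D_{k+1}^{a_Y,a_D}=0,\ L)\ \text{ does not depend on } a_D,\\
\boldsymbol{\Delta}\textbf{2:}\quad & \Pr(D_{k+1}^{a_Y,a_D}=1\mid Y_k^{a_Y,a_D}=D_{k}^{a_Y,a_D}=0,\ L)\ \text{ does not depend on } a_Y.
\end{align*}

\subsection{Identification formula}
\label{sec:formula}

Under \eqref{eq:decomp} and the conditions of Section \ref{sec:cond}, for all $a_Y,a_D\in\{0,1\}$ and $k\in\{0,\dots,K\}$,
\begin{equation}
\label{eq:g}
\Pr(Y_{k+1}^{a_Y,a_D}=1)
=\E\Bigg[\sum_{s=0}^{k}h_{s+1}^{a_Y}\prod_{j=0}^{s}\big(1-h_{j+1/2}^{a_D}\big)\prod_{j=1}^{s}\big(1-h_j^{a_Y}\big)\Bigg].
\end{equation}
This is the g-formula of \cite[Section 5.4]{stensrud2022}, since the expectation is over $L$ and, by \eqref{eq:dict},
\begin{align*}
h_{j+1/2}^a&=\Pr(D_{j+1}=1\mid D_j=Y_j=\bar C_{j+1}=0,\ A=a,\ L),\\
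h_{j+1}^a&=\Pr(Y_{j+1}=1\mid D_{j+1}=Y_j=\bar C_{j+1}=0,\ A=a,\ L).
\end{align*}
The formula for a trial without censoring is the case $C_k\equiv0$.

We say that a conditional probability \emph{exists} if its conditioning event has positive probability given $L$. As written, $\Delta1$ and $\Delta2$ presuppose that their terms exist, and we show that every hazard in \eqref{eq:g} then exists. We also prove \eqref{eq:g} when $\Delta1$ and $\Delta2$ are required only where both of the compared terms exist. In that case it holds whenever its right side is \emph{well defined}. By this we mean that each product, read in time order and set to zero at its first zero factor, calls only for hazards that exist. Appendix \ref{app:proof} proves both versions at once.

\subsection{Intuition for the proof}

Among individuals who would be event-free through interval $k$ under treatment $a$, the chance of being followed in arm $a$ through interval $k+1$ does not depend on what would happen to them next:
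\begin{equation}
\label{eq:key}
\Pr(T^a=v,\ O_{k+1}^a\mid L)=w_k^a\,\Pr(T^a=v\mid L)\qquad\text{for all } v>k,
\end{equation}
where $w_k^a=\Pr(A=a\mid L)\,c_0^a\cdots c_k^a$. The two hazards of interval $k+1$ involve only values $v>k$, so $w_k^a$ cancels from both. Conditions $\Delta1$ and $\Delta2$ then say from which arm each hazard is to be taken.

\subsection{Weighted representations of the identification formula}

The weights of \cite[Section 5.5]{stensrud2022} are
\begin{gather*}
W_{C,s}(a)=\frac{I(\bar C_{s+1}=0)}{c_0^a\cdots c_s^a},\\
W_{D,s}=\prod_{j=0}^s\frac{1-h_{j+1/2}^{a_D}}{1-h_{j+1/2}^{a_Y}},\qquad
W_{Y,s}=\frac{h_{s+1}^{a_Y}}{h_{s+1}^{a_D}}\prod_{j=1}^s\frac{1-h_j^{a_Y}}{1-h_j^{a_D}}.
\end{gather*}
Suppose in addition that $A\indep L$, as under marginal randomization. Then
\begin{align}
\Pr(Y_{k+1}^{a_Y,a_D}=1)
&=\sum_{s=0}^k\E\big[W_{C,s}(a_Y)\,W_{D,s}\,I(T=s+1)\mid A=a_Y\big]\label{eq:w1}\\
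&=\sum_{s=0}^k\E\big[W_{C,s}(a_D)\,W_{Y,s}\,I(T=s+1)\mid A=a_D\big].\label{eq:w2}
\end{align}
Each representation holds provided that the hazards in its weights exist and the denominators are nonzero; see Appendix \ref{app:weights}.

\section{Discussion}
\label{sec:disc}

We have derived the g-formula for separable effects and its two weighted representations from the single identity \eqref{eq:key}. The saving has two sources. On the scale of joint probabilities, E2 is a multiplication by a number that is common to all later outcomes, so no ratio has to be carried through the censoring history. On the half-integer time scale, the two types of event need no separate arguments.

The proof makes no use of a four-arm trial, a graphical model, a latent censoring time, or the individual-level exclusion restrictions in \cite[Section 3]{stensrud2022}. Graphs and exclusion restrictions remain important for judging whether $\Delta1$ and $\Delta2$ are plausible, and for interpreting the effects as direct and indirect.

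As in \cite{stensrud2022}, time is discrete here and the covariates are measured at baseline. Time-varying covariates are treated in \cite{stensrud2021} and continuous time in \cite{martinussen2023}.

\appendix

\section{Proof of the identification formula}
\label{app:proof}

All probabilities are conditional on a fixed value of $L$, which we suppress.

\subsection*{The common factor}
Let $v>j$. By consistency, $\{T^a=v\}\cap O_j^a$ lies in the risk set $\{Y_j=D_j=0\}\cap O_j^a$. On that set $T^a$ is a function of $(\underline Y^a_{j+1},\underline D^a_{j+1})$, so E2 gives
\[
\Pr(T^a=v,\ O_{j+1}^a)=c_j^a\,\Pr(T^a=v,\ O_j^a).
\]
(Both sides are zero if the risk set is null.) By E1, $\Pr(T^a=v,\ O_0^a)=\Pr(A=a)\Pr(T^a=v)$. Taking $j=0,\dots,k$ proves \eqref{eq:key}, and $w_k^a>0$ by positivity.

\subsection*{Cancellation}
Let $\lceil t\rceil=k+1$, so that every $v\ge t$ exceeds $k$. By consistency and \eqref{eq:key},
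\begin{equation}
\label{eq:cancel}
h_t^a=\frac{\Pr(T^a=t,\ O_{k+1}^a)}{\Pr(T^a\ge t,\ O_{k+1}^a)}
=\frac{w_k^a\Pr(T^a=t)}{w_k^a\Pr(T^a\ge t)}
=\Pr(T^a=t\mid T^a\ge t).
\end{equation}
The left side exists exactly when the right side does. In particular, it exists if the terms in $\Delta1$ and $\Delta2$ do.

\subsection*{Substitution}
Put $a(t)=a_Y$ for integer $t$ and $a(t)=a_D$ otherwise. By \eqref{eq:dict} and \eqref{eq:decomp}, conditions $\Delta1$ and $\Delta2$ say that $T^{a_Y,a_D}$ and $T^{a(t)}$ have the same hazard at $t$. By \eqref{eq:cancel}, this hazard is $h_t^{a(t)}$. Hence, successively for $t=\frac12,1,\dots,k+1$,
\begin{equation}
\label{eq:law}
\Pr(T^{a_Y,a_D}\ge t)=q_t:=\prod_{u<t}\big(1-h_u^{a(u)}\big),\qquad
\Pr(T^{a_Y,a_D}=t)=q_t\,h_t^{a(t)}.
\end{equation}
Empty risk sets do no harm when \eqref{eq:g} is well defined: while $q_t>0$ both of the compared hazards exist, and once $q_t=0$ all remaining terms are zero.

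Summing the last equality in \eqref{eq:law} over the integers $t=1,\dots,k+1$ and averaging over $L$ gives \eqref{eq:g}. \qed

\section{Proof of the weighted representations}
\label{app:weights}

Write $p_s^{a_Y,a_D}=\Pr(T^{a_Y,a_D}=s+1\mid L)$. Take $k=s$ and $v=s+1$ in \eqref{eq:key}, use consistency and divide by $w_s^a$. This gives
\[
\E\big[W_{C,s}(a)\,I(T=s+1)\mid A=a,\ L\big]=p_s^{a,a}.
\]
Comparing factors in \eqref{eq:law} gives
\[
W_{D,s}\,p_s^{a_Y,a_Y}=p_s^{a_Y,a_D},\qquad W_{Y,s}\,p_s^{a_D,a_D}=p_s^{a_Y,a_D}.
\]
Multiply the first display by $W_{D,s}$ with $a=a_Y$, or by $W_{Y,s}$ with $a=a_D$. Both weights are functions of $L$, and $L$ has the same distribution in each arm. Averaging over $L$ and summing over $s$ therefore gives \eqref{eq:w1} and \eqref{eq:w2}. \qed

\section{Exploring the positivity conditions}
\label{app:pos}

This appendix concerns only the weaker reading of $\Delta1$ and $\Delta2$, in which their terms need not exist. We show that the proviso that \eqref{eq:g} be well defined cannot then be removed. We again fix $L$.

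The remaining positivity condition in \cite[Section 5.1]{stensrud2022} asks that both arms be represented among individuals with $D_{k+1}=Y_k=0$, whenever there are such individuals. Applied to the uncensored, and in view of \eqref{eq:cancel}, it reads
\begin{equation}
\label{eq:overlap}
\Pr(T^0\ge k+1)>0\iff\Pr(T^1\ge k+1)>0,\qquad k=0,\dots,K.
\end{equation}

\subsection{Scenarios in which the formula is well defined}
Under \eqref{eq:overlap}, formula \eqref{eq:g} is well defined unless
\begin{equation}
\label{eq:bad}
h_j^{a_D}=h_{j+1/2}^{a_Y}=1\quad\text{for some } j\in\{1,\dots,k\}.
\end{equation}
To see this, let $t\le k+1$ be the first time at which $q_t>0$ but $h_t^{a(t)}$ does not exist. Then $\Pr(T^{a(t)}\ge t)=0$, so $t>\frac12$. At $u=t-\frac12$ the hazard of $T^{a(u)}$ exists and is less than one, so $\Pr(T^{a(u)}\ge t)>0$. By \eqref{eq:overlap}, $t$ cannot be an integer. Thus $t=j+\frac12$, with $\Pr(T^{a_D}>j)=0$ and $\Pr(T^{a_Y}>j)>0$. Applying \eqref{eq:overlap} at times $j$ and $j+1$ gives $\Pr(T^{a_D}\ge j)>0$ and $\Pr(T^{a_Y}\ge j+1)=0$, and \eqref{eq:bad} follows.

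\subsection{A scenario in which the risk is not identified}
Let $K=1$, with no covariates, no censoring and $A$ assigned by a fair coin. For every individual, let
\[
T^{0,0}=T^{0,1}=1,\qquad T^{1,1}=\tfrac32,\qquad T^{1,0}=\theta,
\]
where the constant $\theta$ is either $\frac32$ or $2$. Exchangeability, consistency and all the positivity conditions, including \eqref{eq:overlap}, hold. Conditions $\Delta1$ and $\Delta2$ hold in the first interval. In the second interval each comparison contains a term that does not exist, so they impose nothing there.

The observed data do not depend on $\theta$, but $\Pr(Y_2^{1,0}=1)=I(\theta=2)$. Here \eqref{eq:g} has no value, and no other function of the observed distribution identifies the risk.

\end{document}
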